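\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\R{\mathcal{R}}
\def\CC{\mathcal{C}}
\def\GG{\mathcal{G}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}^s_d(\Lambda)}
\def\HH{\mathcal{H}^s_d}
\def\crit{\mathrm{crit}}
\def\KL{\mathrm{KL}}

\title{Density Estimation in Star Discrepancy:\\ $O(\log d)$ Samples Suffice for Smooth Densities on the Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
From $N$ $iid$ observations on $[0,1]^d$, the empirical distribution estimates the probabilities of all hyper-rectangles with error $O(\sqrt{d/N})$, and discrepancy based density estimators aim to match it. We show that smoothness allows an exponentially better dependence on $d$. Suppose the density is $s$-H\"older along each coordinate, up to the boundary, with a norm that is bounded independently of $d$, either absolutely or relative to the density itself. No sparsity or independence is assumed. We determine the minimax error on hyper-rectangles for all $N$, $d$ and $s$, up to constants free of $N$ and $d$. It is at most of order $\min\{1,(\log(ed)/N)^{s/(2s+1)}\}$, and this is the exact minimax rate over all product sets. For $s\le1$ the ordinary histogram attains the latter rate. For every $s$, an extrapolated histogram attains both rates and answers a rectangle query in nearly linear time. At a fixed small accuracy, a binary partition with $\Theta(d\log d)$ cells is sufficient for such densities and in the worst case necessary. Under the absolute bound, the number of cells needed does not depend on $d$.
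\end{abstract}

\section{Introduction}
A density estimate is mostly used through the probabilities that it assigns to events. If all events count, the loss is total variation, and $s$-H\"older densities on $[0,1]^d$ cannot be estimated faster than $N^{-s/(2s+d)}$ \cite{YB}. Histograms and kernel estimators are therefore regarded as tools for low dimension.

Li, Yang and Wong \cite{LYW} proposed to build and judge a histogram by a smaller family of events, the hyper-rectangles. Their algorithm, DSP, refines a binary partition until every cell has small star discrepancy. Their target is a summary with few cells that stays within $O(N^{-1/2})$ of the empirical distribution, which they consider optimal because it is the Monte Carlo rate. They note that the empirical distribution also meets this target, and that rectangles fall short of total variation. Two questions remain. Can a density estimate be \emph{more} accurate on rectangles than the raw data? And how many cells does it need in high dimension?

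For fixed $d$, the answer to the first question is no at leading order. We show that it changes when $d$ grows. For the densities that we consider, a rectangle of non-negligible probability trims a bounded total length from its $d$ sides. The empirical distribution fails because this length can be spread over many coordinates, in slivers that fit the noise. On a grid with $m$ bins per axis only $O(m)$ coordinates can be trimmed, so the noise drops to $\sqrt{m\log(ed)/N}$. Moreover, the bias from binning a coordinate is proportional to the length trimmed from it. The $d$ biases therefore add up to the bias of a single coordinate.

Our contributions, for the smoothness class of Definition \ref{def:class}, are the following.
\begin{itemize}
\item We find the minimax rate in star discrepancy, and on all hyper-rectangles, jointly in $N$ and $d$. The empirical distribution is suboptimal once $d\gg N^{1/(2s+1)}$, provided $\log d\ll N$.
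\item On all product sets, the sample size needed for a small error $\varepsilon$ is of exact order $\varepsilon^{-2-1/s}\log(ed)$. This is the cost of one-dimensional density estimation, times $\log(ed)$.
\item We give an estimator of these probabilities that attains both rates and adapts to $s$ below a chosen upper limit. It takes nearly linear time per rectangle.
\item At a fixed small accuracy, a density of relative entropy $H$ is represented by $O(1+H\log(2+H))$ cells in any dimension. This order in $H$ is sharp.
\end{itemize}

\section{Related work}
Earlier work falls into three categories. The first uses strong losses. It includes the Bayesian partition methods OPT and BSP \cite{WM,LJW}, the convergence theory of adaptive partitions \cite{LLW}, and algorithms for learning histograms \cite{DLS}. Fast rates in high dimension then require structure, such as a simplified vine \cite{NC}, low rank \cite{VL} or a sparse Bayesian network \cite{HCC}. We assume no such structure and use the weaker loss of \cite{LYW}.

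The second category concerns distribution functions. For fixed $d$ the empirical one is asymptotically minimax \cite{KW}, and smoothing brings second order gains \cite{Reiss,LOF}. For growing $d$ the best general bound is $\sqrt{d/N}$. It is sharp for uniform samples \cite{Doerr}, and no set of $o(d)$ points has small star discrepancy \cite{HNWW}. Estimators other than the empirical measure can achieve uniform convergence where it fails \cite{DDH,HMS}, and a dependence on $\log d$ over rectangles is familiar for the law of a normalized sum \cite{CCK}. We know of no earlier bound that is sublinear in $d$ for the sample size needed to learn all rectangle probabilities of a general smooth density.

The third category supplies tools. That a large combinatorial rectangle constrains few coordinates is a basic observation in derandomization, where the distribution is a known product measure \cite{EGLNV,LLSZ}. The cut norm and the increment argument behind Theorem \ref{thm:size} come from Frieze and Kannan \cite{FK}. Bias reduction by extrapolation is classical \cite{SS}, and the exponential cost of tensorized interpolation is avoided in a different setting in \cite{BKSVZ}. We select the resolution by the method of Goldenshluger and Lepski \cite{GL}. The main new step is a bias bound of arbitrary order that is free of $d$, for dependent coordinates.

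\section{Main algorithm}
\subsection{Notations and definitions}
Let $X_1,\dots,X_N$ be $iid$ on $\Omega=[0,1]^d$ with density $p$ and law $P$, and let $P_N$ be their empirical measure. Write $\R$ for the hyper-rectangles and $\CC$ for all products $A_1\times\dots\times A_d$ of Borel sets. For a set function $\mu$ and a family $\A$, put $\|\mu\|_\A=\sup_{A\in\A}|\mu(A)|$. The star discrepancy $\|\mu\|_*$ is the supremum over the anchored boxes $[0,a)$. Thus
\[\|\mu\|_*\le\|\mu\|_\R\le\|\mu\|_\CC .\]
The last norm is the cut norm. Note that $\|P_N-P\|_\CC=1$ even for $d=1$.

A binary partition is obtained from $\{\Omega\}$ by repeatedly cutting one cell with an axis-parallel hyperplane. An \emph{$L$-cell histogram} is a probability density that is constant on the cells of a binary partition with at most $L$ cells.

Write $s=\nu+\beta$ with an integer $\nu\ge0$ and $0<\beta\le1$. For $g$ on $[0,1]$, let $\|g\|_s$ be the largest of $\|g\|_\infty,\dots,\|g^{(\nu)}\|_\infty$ and the $\beta$-H\"older constant of $g^{(\nu)}$.

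\begin{definition}\label{def:class}
Fix $\Lambda\ge2$. A positive probability density $w$ on $\Omega$ is an \emph{envelope} if $w(x)\le\Lambda w(y)$ whenever $x$ and $y$ differ in one coordinate. The class $\F$ consists of the probability densities $p$ for which some envelope $w$ satisfies
\[\big\|\,t\mapsto p(x_1,\dots,x_{j-1},t,x_{j+1},\dots,x_d)\big\|_s\le\Lambda w(x)\qquad\text{for all }x\text{ and }j.\]
The subclass with $w\equiv1$ is denoted by $\HH(\Lambda)$.
\end{definition}

The class $\HH(\Lambda)$ contains the usual H\"older ball, and its members may vanish. The choice $w=p$ covers every density with $|\partial_j^k\log p|\le B$ for all $j$ and $1\le k\le\lceil s\rceil$, with $\Lambda$ depending only on $B$ and $s$. Such densities may be strongly dependent and exponentially far from uniform. Examples are truncated Gaussians with mean in $\Omega$ whose precision matrices have bounded absolute row sums. The class $\F$ is also closed under mixtures with any number of components.

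\subsection{Extrapolation and discrepancy control}
Fix an order $r\ge1$ and let $m$ be a power of two. Divide $[0,1]$ into $m$ equal \emph{blocks}, and each block into $r$ equal \emph{bins}. For a signed measure $\mu$ on $[0,1]$, define two densities:
\begin{itemize}
\item $M\mu$ is constant on each block and has the block masses of $\mu$.
\item $\Pi\mu$ is a polynomial of degree less than $r$ on each block and has the bin masses of $\mu$.
\end{itemize}
The second is well defined, because a polynomial with zero integral on $r$ bins has $r$ zeros. Put $\Delta=\Pi-M$. By scaling, there is $\kappa=\kappa(r)\ge1$ with $|\Pi\mu|\le\kappa M|\mu|$ and $|\Delta\mu|\le\kappa M|\mu|$.

The ordinary histogram is $M^{\otimes d}P_N$. Its natural higher order version $\Pi^{\otimes d}P_N$ fails in high dimension. For $r=2$, the image of a point mass under $\Pi$ gives mass $9/8$ to three quarters of its block. An observation that is alone in its product of blocks thus creates a rectangle of mass $(9/8)^d/N$.

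We instead move only a short way from $M$ towards $\Pi$. Let
\[K_z=M+z\Delta,\qquad 0\le z\le z_*:=1/(2\kappa).\]
This operator preserves block masses, and $K_z\mu\ge M\mu/2$ for $\mu\ge0$. So it is a Markov kernel, and $\phi_{z,B}(t)=\int_BK_z\delta_t$ lies in $[0,1]$. We form the $d$-fold product first and extrapolate to $z=1$ afterwards. With $z_l=lz_*/r$ for $0\le l<r$ and $c_l=\prod_{l'\ne l}(1-z_{l'})/(z_l-z_{l'})$, define
\begin{equation}\label{eq:est}
\hat P_m(A)=\sum_{l=0}^{r-1}c_l\,\frac1N\sum_{i=1}^N\prod_{j=1}^d\phi_{z_l,A_j}(X_{ij}),\qquad A\in\CC .
\end{equation}
This is a combination of $r$ probability measures whose total weight $\Gamma=\sum_l|c_l|\ge1$ depends only on $r$. For $r=1$ it is the ordinary histogram.

Algorithm \ref{algo} chooses $m$ by comparing each level with the finer ones. It has two parameters, $r$ and $\theta$. For fixed $r$, a rectangle costs $O(Nd\log(2N))$ arithmetic operations, and no star discrepancy has to be computed.

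\begin{algorithm}
\caption{Extrapolated histogram}\label{algo}
\textbf{Input}: $X_1,\dots,X_N$, $r$, $\theta$, and a product set $A$\\
\textbf{Output}: an estimate $\hat P(A)$
\begin{algorithmic}[1]
\If{$A$ is a hyper-rectangle}
\State use the levels $m=1,2,4,\ldots\le\min(N,d)$, with $V_m=m\log(ed/m)$
\State add the level $m=\infty$, with $\hat P_\infty=P_N$ and $V_\infty=d$
\Else
\State use the levels $m=1,2,4,\ldots\le N$, with $V_m=m\log(ed)$
\EndIf
\State compute $\hat P_m(A)$ and $\tau_m=\theta\sqrt{V_m/N}$ at each level
\State $\crit(m)=\max_{m'\ge m}\big(|\hat P_m(A)-\hat P_{m'}(A)|-2\tau_{m'}\big)_++2\tau_m$
\State \Return $\hat P_{\hat m}(A)$ clipped to $[0,1]$, where $\hat m$ is the first minimizer of $\crit$
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}
Constants $c,C>0$ may depend on $s,r,\Lambda,\theta$, but never on $N$, $d$, $m$ or $p$. For a one-dimensional operator $K$ and a set $S$ of coordinates, $K_S$ applies $K$ in each coordinate of $S$. The following lemma is what removes $d$ from the bias.\footnote{Proofs are in the supplementary material, after the references.}

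\begin{lemma}\label{lem:tensor}
Let $w$ be an envelope. Let $K$ be a Markov kernel on $[0,1]$ that maps densities to densities, with $Kq\ge1/(2\Lambda)$ for every probability density $q\ge1/\Lambda$. For each set $S$ of $k$ coordinates, let $g_S$ satisfy $|g_S|\le\delta w$ and $\int g_S\,dx_j=0$ for all $j\in S$. Then for every $A\in\CC$,
\[\sum_{|S|=k}\Big|\int_AK_{S^c}\,g_S\Big|\le(2\Lambda^2)^k\delta .\]
\end{lemma}

To state the main theorem, put $d_N=N^{1/(2s+1)}$ and
\[\rho_\R=\min\Big\{1,\ \sqrt{\frac dN},\ \Big(\frac{\log(e+d/d_N)}N\Big)^{\frac s{2s+1}}\Big\},\qquad
\rho_\CC=\min\Big\{1,\ \Big(\frac{\log(ed)}N\Big)^{\frac s{2s+1}}\Big\}.\]

\begin{theorem}\label{thm:main}
\textup{(i)} There is $\theta_0=\theta_0(r,\Lambda)$ such that, for $\theta\ge\theta_0$, all $0<s<r$, all $N,d\ge1$ and all $p\in\F$, Algorithm \ref{algo} satisfies
\[\E\|\hat P-P\|_\R\le C\rho_\R,\qquad \E\|\hat P-P\|_\CC\le C\rho_\CC .\]
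\textup{(ii)} For all $s>0$ and $N,d\ge1$, every data dependent set function $\tilde P$ satisfies
\[\sup_{p\in\HH(2)}\E\|\tilde P-P\|_*\ge c\rho_\R,\qquad \sup_{p\in\HH(2)}\E\|\tilde P-P\|_\CC\ge c\rho_\CC .\]
\end{theorem}

So uniformly consistent estimation over either class, in any of the three norms, is possible exactly when $\log(ed)=o(N)$. For $s\le1$ the simplest estimator already achieves the rate $\rho_\CC$.

\begin{corollary}\label{cor:hist}
Let $s\le1$ and $p\in\F$. Let $m$ be the largest power of two not exceeding $\max\{1,(N/\log(ed))^{1/(2s+1)}\}$. The ordinary histogram on the $m^d$ grid cubes has expected error at most $C\rho_\CC$ in $\|\cdot\|_\CC$. It is a $(2Nd+1)$-cell histogram.
\end{corollary}

This holds even when every observation is alone in its cube. The raw data behave quite differently, and not only in the worst case. The next result extends the bound in expectation of \cite{Doerr} beyond the uniform density.

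\begin{proposition}\label{prop:emp}
If $p$ is itself an envelope, then $\E\|P_N-P\|_*\ge c\min\{1,\sqrt{d/N}\}$.
\end{proposition}

Hence, at every such $p$, an estimator that stays within $C'/\sqrt N$ of $P_N$ has expected error at least $c\min\{1,\sqrt{d/N}\}-C'/\sqrt N$. In high dimension the target of \cite{LYW} is incompatible with optimal estimation. We turn to the second question, the size of the summary.

\begin{theorem}\label{thm:size}
\textup{(i)} Let $p\in\F$, $H=\int p\log p$, $\alpha=\min(s,1)$ and $0<\varepsilon\le1/2$. There is an $L$-cell histogram $Q$ with $\|Q-P\|_\CC\le\varepsilon$ and
\begin{equation}\label{eq:size}
L\le1+CH\,\varepsilon^{-4-2/\alpha}\log\frac1\varepsilon\,\log\frac{2+H}\varepsilon .
\end{equation}
\textup{(ii)} The density $p(x)=\prod_j(3+2x_j)/4$ lies in $\mathcal F^s_d(2)$ for every $s$, and its $H$ is proportional to $d$. Every $L$-cell histogram $Q$ with $\|Q-P\|_*\le10^{-6}$ has $L\ge c\,d\log d$.
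\end{theorem}

Since $p\le\Lambda w\le\Lambda^{d+1}$, we always have $H\le(d+1)\log\Lambda$. So $d\log d$ is the exact worst case order for $\F$ at a fixed small accuracy. On $\HH(\Lambda)$ we have $H\le\log\Lambda$, and \eqref{eq:size} does not involve $d$. We do not claim that the power of $\varepsilon$ is optimal.

\begin{corollary}\label{cor:proper}
Let $s>0$ and $H_0\ge0$, and let $\A$ be $\R$ or $\CC$. Let $L$ be the bound \eqref{eq:size} with $H=H_0$ and $\varepsilon=\rho_\A/2$. There is an estimator $\tilde P$ that is always an $L$-cell histogram and has $\E\|\tilde P-P\|_\A\le C\rho_\A$ for all $p\in\F$ with $H\le H_0$.
\end{corollary}

\begin{remark}
The output of Algorithm \ref{algo} need not be additive in $A$. Corollary \ref{cor:proper} gives a genuine density for every $s$, but by a search that we cannot do in polynomial time. Corollary \ref{cor:hist} is both genuine and fast.
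\end{remark}

\begin{remark}\label{rem:rough}
Smoothness up to the boundary cannot simply be dropped. Over all densities with values in $[1/2,3/2]$, the minimax rate in star discrepancy is $\min\{1,\sqrt{d/N}\}$. The hard instances differ from the uniform density only near the boundary.
\end{remark}

\section{Applications}
\subsection{Copula transform}
In \cite{LYW}, data are mapped to the cube by estimated marginal distribution functions. Our bound on rectangles survives this step.

\begin{theorem}\label{thm:copula}
Let $Y_1,\dots,Y_N$ be $iid$ in $\mathbb R^d$, with unknown continuous marginals and a copula $P$ with density in $\F$. Assume $d\ge d_N$. Take $r>s$, and take $m$ by the formula in Corollary \ref{cor:hist}. Then \eqref{eq:est}, computed from the coordinatewise ranks divided by $N$, has expected error at most $C\rho_\CC$ in $\|\cdot\|_\R$. If $d\ge\max(2,N^\gamma)$ for a fixed $\gamma>1/(2s+1)$, this rate is minimax over such copulas.
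\end{theorem}

The marginals are arbitrary, but copulas with unbounded density are not covered.

\subsection{Integration and mode detection}
Let $\tilde P$ be one of the histograms above. A product $f=\prod_jf_j(x_j)$ with $0\le f_j\le1$ is an average of indicators of product sets. So $|\int f\,d(\tilde P-P)|\le\|\tilde P-P\|_\CC$ for all such $f$ at once, however rough. To locate a dense region, one may maximize the excess mass $\tilde P(A)-u|A|$ over rectangles. For all levels $u$ at once, the true excess mass of the maximizer is within $2\|\tilde P-P\|_\R$ of the best possible.

\section{Conclusion}
For densities on the cube that are smooth in the sense of Definition \ref{def:class}, the probabilities of all product sets can be learned at the one-dimensional rate, with $N/\log(ed)$ in place of $N$. In high dimension a histogram is therefore far more accurate on rectangles than the data from which it was built. We leave open the best power of $\varepsilon$ in \eqref{eq:size}, and whether a genuine density with the optimal rate can be computed in polynomial time when $s>1$.

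\appendix
\section*{Supplementary material}

\section{Proof of Lemma \ref{lem:tensor}}
For $A\in\CC$ put $t_j=1-|A_j|$ and $T(A)=\sum_jt_j$. Call a probability density $q$ on $[0,1]$ \emph{tame} if $1/\Lambda\le q\le\Lambda$. Under an envelope $w$, the conditional density of one coordinate given all the others is tame. Conditioning in this way removes one factor at a time from a product. So for $u_j\ge0$,
\begin{equation}\label{eq:peel}
\int w(x)\prod_ju_j(x_j)\,dx\le\prod_j\ \sup_{q\text{ tame}}\int u_jq .
\end{equation}
In particular, since $p\le\Lambda w$, every $p\in\F$ satisfies
\begin{equation}\label{eq:decay}
P(A)\le\Lambda\prod_j(1-t_j/\Lambda)\le\Lambda e^{-T(A)/\Lambda}.
\end{equation}

Now let $\phi_i(t)=K(t,A_i)$ and $\pi_j=t_j/(2\Lambda)$. Since $g_S$ integrates to zero in each coordinate of $S$, we may replace $\mathbf 1_{A_j}$ by $-\mathbf 1_{A_j^c}$ there:
\[\int_AK_{S^c}\,g_S=(-1)^k\int g_S(x)\prod_{j\in S}\mathbf 1_{A_j^c}(x_j)\prod_{i\notin S}\phi_i(x_i)\,dx .\]
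For tame $q$ we have $\int_{A_j^c}q\le2\Lambda^2\pi_j$ and $\int\phi_iq=1-\int_{A_i^c}Kq\le1-\pi_i$. By \eqref{eq:peel}, the last display is at most
\[(2\Lambda^2)^k\delta\prod_{j\in S}\pi_j\prod_{i\notin S}(1-\pi_i)\]
in absolute value. The products sum to one over all subsets $S$ of the coordinates. \qed

\section{The bias}
In this section $p\in\F$, and either $s<r$ or $s=r=1$. Put $D=\mathrm{Id}-M$.

\begin{lemma}\label{lem:local}
If $1\le|S|\le r$, then $|D_Sp-\Delta_Sp|\le Cm^{-s}w$. If $|S|=r$, then also $|D_Sp|+|\Delta_Sp|\le Cm^{-s}w$.
\end{lemma}

\begin{proof}
Fix $x$, freeze the coordinates outside $S$, and divide $p$ by $\Lambda^{r+1}w(x)$. This gives a function $f$ on $[0,1]^S$ whose norm $\|\cdot\|_s$ is at most $1$ along every axis-parallel segment. It suffices to prove the bounds for $f$ in the supremum norm, without the factor $w$.

The operators $M,\Pi,D,\Delta$ have norm at most $2\kappa$ in the supremum norm, and operators in different coordinates commute. On each block, $\Pi$ reproduces the Taylor polynomial of degree $\nu<r$. Hence $\|(\mathrm{Id}-\Pi)_{\{j\}}f\|_\infty\le(1+\kappa)m^{-s}$. Since $D-\Delta=\mathrm{Id}-\Pi$, telescoping over $j\in S$ gives
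\begin{equation}\label{eq:tel}
\|D_Sf-\Delta_Sf\|_\infty\le Cm^{-s},\qquad\|f-\Pi_Sf\|_\infty\le Cm^{-s}.
\end{equation}
This proves the first claim. It also proves the second when $r=1$, because then $\Delta=0$.

Let $|S|=r>s$. Let $f_l$ be $\Pi_Sf$ formed with $2^l$ blocks, and put $u_l=f_l-f_{l-1}$ with $f_{-1}=0$. By \eqref{eq:tel}, $\|u_l\|_\infty\le C2^{-ls}$. On each dyadic cube of side $2^{-l}$, the function $u_l$ is a polynomial of degree less than $r$ in each variable. By equivalence of norms and scaling, its mixed derivative $\partial_Su_l$ is at most $C2^{l(r-s)}$ in absolute value there.

The value $D_Su_l(y)$ is the average, over $y'$ in the cube of side $1/m$ containing $y$, of the mixed difference of $u_l$ on the box spanned by $y$ and $y'$. If $2^l\le m$, this difference is, up to sign, the integral of $\partial_Su_l$ over that box. Therefore
\[\|D_Sf\|_\infty\le2^r\|f-f_{\log_2m}\|_\infty+Cm^{-r}\sum_{2^l\le m}2^{l(r-s)}\le Cm^{-s}.\]
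The bound for $\Delta_Sf$ follows from \eqref{eq:tel}.
\end{proof}

\begin{proposition}\label{prop:bias}
The signed measure $\bar P_m=\sum_lc_lK_{z_l}^{\otimes d}P$ satisfies $\|\bar P_m-P\|_\CC\le Cm^{-s}$.
\end{proposition}

\begin{proof}
Fix $A\in\CC$ and consider the polynomials
\[F(z)=\int_A(M+zD)^{\otimes d}p,\qquad G(z)=\int_A(M+z\Delta)^{\otimes d}p .\]
Then $F(1)=P(A)$, $F(0)=G(0)$ and $\sum_lc_lG(z_l)=\bar P_m(A)$. By multilinearity,
\[F^{(k)}(z)=k!\sum_{|S|=k}\int_A(M+zD)_{S^c}\,D_Sp,\]
and the same formula holds for $G$ with $\Delta$ in place of $D$.

The kernel $M+zD=(1-z)M+z\,\mathrm{Id}$ meets the hypothesis of Lemma \ref{lem:tensor} for $z\in[0,1]$. So does $M+z\Delta$ for $z\in[0,z_*]$. The functions $D_Sp$ and $\Delta_Sp$ integrate to zero in each coordinate of $S$. Lemmas \ref{lem:tensor} and \ref{lem:local} therefore bound each of
\[\sup_{[0,1]}|F^{(r)}|,\qquad\sup_{[0,z_*]}|G^{(r)}|,\qquad|F^{(k)}(0)-G^{(k)}(0)|\quad(1\le k<r)\]
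by $Cm^{-s}$. For the last one, take $K=M$ and $g_S=D_Sp-\Delta_Sp$.

Let $\Phi$ be the Taylor polynomial of $F$ at $0$ of degree $r-1$. Taylor's theorem gives $|F(1)-\Phi(1)|\le Cm^{-s}$ and $|G(z_l)-\Phi(z_l)|\le Cm^{-s}$. Finally, $\sum_lc_l\Phi(z_l)=\Phi(1)$ by Lagrange's formula.
\end{proof}

\section{The stochastic error}
We use three standard facts \cite{BLM}.
\begin{enumerate}
\item[(F1)] If $\A$ consists of $n$ sets of probability at most $v$, then $\E\|P_N-P\|_\A\le\sqrt{2v\log(2n)/N}+\log(2n)/N$.
\item[(F2)] $Z=\|P_N-P\|_\A$ satisfies $\Pr(Z>\E Z+t)\le e^{-2Nt^2}$, for finite $\A$ and for $\A=\R$.
\item[(F3)] $\E\|P_N-P\|_\R\le C\sqrt{d/N}$, since $\R$ has VC dimension $2d$.
\end{enumerate}

\begin{lemma}\label{lem:stoch}
Let $P$ satisfy \eqref{eq:decay}, and let $V\ge1$. Let $\A\subset\CC$ be finite and closed under replacing a factor by $[0,1]$. Suppose that for each integer $\ell\ge1$, at most $e^{\ell V}$ members of $\A$ have $T(A)<\ell$. Then $\E\|P_N-P\|_\A\le C\sqrt{V/N}$, with $C$ depending only on $\Lambda$.
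\end{lemma}

\begin{proof}
We may assume $\sigma=\sqrt{V/N}<1$. Let layer $\ell$ consist of the sets with $\ell-1\le T(A)<\ell$, and let $Z^{(\ell)}$ be the largest deviation on it. By (F1) and \eqref{eq:decay},
\[\E Z^{(\ell)}\le C\big(\sigma\sqrt\ell\,e^{-\ell/(2\Lambda)}+\ell\sigma^2\big).\]
Put $\ell_0=1+\lceil\Lambda\log(1/\sigma)\rceil$. Replacing a factor by $[0,1]$ lowers $T$ by at most $1$. So every set $A$ in a later layer is contained in a set $A'$ of layer $\ell_0$, and
\[|P_N(A)-P(A)|\le\max\{P_N(A'),P(A')\}\le\Lambda\sigma+Z^{(\ell_0)}.\]
Summing over $\ell\le\ell_0$ gives the bound $C\sigma+C\ell_0^2\sigma^2\le C\sigma$.
\end{proof}

We apply the lemma to two families. Let $\GG_m$ consist of the products of unions of bins. Call a union of bins a \emph{near-interval} if it lies in a run of consecutive blocks and contains all of them, except possibly the first and the last. Let $\GG_m'$ consist of the products of near-intervals.

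A set with $T(A)<\ell$ omits fewer than $\ell rm$ bins in total. Write $k(B)$ for the number of bins omitted by a factor $B$. For $0<x\le1$, the number of such sets is at most
\[x^{-\ell rm}\Big(\sum_Bx^{k(B)}\Big)^d,\]
where $B$ ranges over the allowed factors.

For $\GG_m$ the sum is $(1+x)^{rm}$, and $x=1/d$ gives the count $(ed)^{\ell rm}$. For $\GG_m'$, a run that leaves out $i$ blocks on the left and $i'$ on the right carries at most $4^r$ near-intervals. So for $x\le1/2$ the sum is at most
\[1+4^r\sum_{i,i'\ge0}x^{\max(1,i+i')}\le1+7\cdot4^rx .\]
If $m\le d$, the choice $x=m/(2d)$ gives the count $\exp(C\ell m\log(ed/m))$. Hence
\begin{equation}\label{eq:Z}
\E\|P_N-P\|_{\GG_m}\le C\sqrt{\frac{m\log(ed)}N},\qquad
\E\|P_N-P\|_{\GG'_m}\le C\sqrt{\frac{m\log(ed/m)}N}\quad(m\le d),
\end{equation}
with $C$ depending only on $r$ and $\Lambda$.

The function $\phi_j=\phi_{z,A_j}$ is constant on bins, and
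\begin{equation}\label{eq:mix}
\prod_j\phi_j(x_j)=\int_{(0,1)^d}\prod_j\mathbf 1\{\phi_j(x_j)>u_j\}\,du .
\end{equation}
So the product is an average of indicators of sets in $\GG_m$. Moreover, $\phi_j=1$ on the blocks inside $A_j$, and $\phi_j=0$ on the blocks that miss $A_j$. If $A$ is a rectangle, the sets therefore lie in $\GG_m'$. It follows that
\begin{equation}\label{eq:contract}
\|\hat P_m-\bar P_m\|_\CC\le\Gamma\|P_N-P\|_{\GG_m},\qquad\|\hat P_m-\bar P_m\|_\R\le\Gamma\|P_N-P\|_{\GG'_m}.
\end{equation}

\section{Proofs of Theorem \ref{thm:main}(i) and Corollary \ref{cor:hist}}
Consider either branch of the algorithm. Let $Z_m$ be the norm of $P_N-P$ over $\GG'_m$ in the rectangle branch, and over $\GG_m$ in the other. Let $Z_\infty=\|P_N-P\|_\R$. By \eqref{eq:Z} and (F3), $\E Z_m\le C_0\sqrt{V_m/N}$ with $C_0=C_0(r,\Lambda)$.

Set $\theta_0=\Gamma(C_0+1)$ and $\xi=\max_m(\Gamma Z_m-\tau_m)_+$. By (F2), $\E(\Gamma Z_m-\tau_m)_+\le\Gamma e^{-2V_m}/\sqrt N$. Since $V_m\ge m$ at finite levels, $\E\xi\le C/\sqrt N$.

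Let $b_m=Cm^{-s}$ be the bias bound of Proposition \ref{prop:bias}, with $b_\infty=0$. By \eqref{eq:contract}, for all sets $A$ of the branch and all levels $m$,
\[|\hat P_m(A)-P(A)|\le b_m+\tau_m+\xi .\]
As $b_m$ decreases and $\tau_m$ is nondecreasing, $\crit(m)\le2(b_m+\tau_m+\xi)$. The definition of $\crit$ also gives $|\hat P_m(A)-\hat P_{m'}(A)|\le\crit(m)+\crit(m')$ for any two levels. Taking $m'=\hat m$, we get for all $A$ simultaneously
\[|\hat P(A)-P(A)|\le5\min_m(b_m+\tau_m)+5\xi .\]
The error is also at most $1$. Since $N^{-1/2}$ is at most $\rho_\R$ and $\rho_\CC$, it remains to bound the minimum.

Put $\lambda=\log(e+d/d_N)$ for rectangles and $\lambda=\log(ed)$ otherwise. Let
\begin{equation}\label{eq:mstar}
m_*=(N/\lambda)^{1/(2s+1)}\le d_N,\qquad\text{so that}\qquad m_*^{-s}=\sqrt{m_*\lambda/N}=(\lambda/N)^{s/(2s+1)}.
\end{equation}
If $m_*<1$, the error is trivially below $m_*^{-s}$. Otherwise let $m$ be the power of two in $(m_*/2,m_*]$. For sets that are not rectangles, this level gives $b_m+\tau_m\le Cm_*^{-s}$.

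For rectangles, the level $\infty$ always gives $C\sqrt{d/N}$. This is at most $Cm_*^{-s}$ when $d\le d_N$. When $d>d_N$, the level $m$ is available and $ed/m\le2e\lambda d/d_N$. So $\log(ed/m)\le4\lambda$, and again $b_m+\tau_m\le Cm_*^{-s}$.

Since $\rho_\R\le C\rho_\CC$, the two branches together give both bounds of the theorem.

The error bound of Corollary \ref{cor:hist} follows from Proposition \ref{prop:bias}, \eqref{eq:Z} and \eqref{eq:contract} with $r=1$. Each of the at most $N$ occupied cubes is isolated by at most $2d$ cuts along grid hyperplanes. Such cuts never divide another grid cube, so $2Nd+1$ cells suffice. \qed

\section{Proof of Theorem \ref{thm:main}(ii)}\label{sec:lower}
\paragraph{Construction.} Fix a smooth $\psi\not\equiv0$ with compact support in $(0,1)$, such that $\psi(1-t)=-\psi(t)$ and $0\le\psi\le1$ on $[0,1/2]$. For an integer $k\ge1$, divide $[0,1]$ into intervals of length $h=1/(256k)$. A \emph{slot} is a pair $(j,I)$ of a coordinate and such an interval.
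\begin{itemize}
\item For $\|\cdot\|_\CC$, allow all slots and put $n=256d$.
\item For $\|\cdot\|_*$, allow only $I=[1-h,1]$, assume $k\le d/256$, and put $n=\lfloor d/k\rfloor$.
\end{itemize}
Form $k$ disjoint groups of $n\ge256$ slots, and let $\omega$ contain one slot from each group. At most $2^kn^{k/2}$ choices differ from a given one in fewer than $k/2$ groups. A greedy selection thus gives a family $\Theta$ with $|\Theta|\ge(n/4)^{k/2}\ge n^{k/4}\ge4$, in which distinct members satisfy $|\omega\setminus\omega'|\ge k/2$.

Let $g_j$ be the sum, over $(j,I)\in\omega$, of the copies of $\psi$ moved to $I$ by an increasing affine change of variable. Define
\[p_\omega(x)=1+a\sin\Big(\sum_jg_j(x_j)\Big),\qquad\text{so that}\qquad P_\omega(A)=|A|+a\,\mathrm{Im}\prod_j\int_{A_j}e^{\mathrm ig_j}.\]
As $\int\sin g_j=0$, this is a probability density for $0<a\le1/2$. Along a coordinate, the $l$-th derivative of the sine is at most $C_lh^{-l}$. Interpolating between $l=\nu$ and $l=\nu+1$ bounds its norm $\|\cdot\|_s$ by $Ch^{-s}$. So $p_\omega\in\HH(2)$ when $a\le ck^{-s}$.

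\paragraph{Separation.} Given $\omega\ne\omega'$, obtain $A_j$ from $[0,1)$ by deleting the right half of $I$ for each $(j,I)\in\omega\setminus\omega'$. In the case of $\|\cdot\|_*$, the set $A$ is an anchored box. All bumps of $\omega'$ are intact, so $P_{\omega'}(A)=|A|$.

Let $k_j$ and $k_j'$ count the slots of $\omega$ and of $\omega\setminus\omega'$ in coordinate $j$. Put $\eta=\int_0^{1/2}\sin\psi\in(0,1/2)$. The number $\int_{A_j}e^{\mathrm ig_j}$ has real part in $[1-hk_j,1]$ and imaginary part $\eta hk_j'$. Its argument therefore lies in $[\eta hk_j'/2,\,2\eta hk_j']$. The product has modulus at least $1-hk\ge1/2$ and argument in $[\eta/1024,1]$. Hence $P_\omega(A)-P_{\omega'}(A)\ge ca$.

\paragraph{Information.} With $U$ the uniform law, $\KL(P_\omega\|U)\le\int(p_\omega-1)^2\le a^2$. By Fano's inequality \cite{Tsy}, every test for $\omega\in\Theta$ has worst case error probability at least $1-(Na^2+\log2)/\log|\Theta|$. This is at least $1/4$ if $16Na^2\le k\log n$. The minimax risk is therefore at least
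\begin{equation}\label{eq:fano}
c\min\big\{k^{-s},\sqrt{k\log n/N}\big\}.
\end{equation}

\paragraph{Choice of $k$.} Take $\lambda$ and $m_*$ from \eqref{eq:mstar}. Any $k\le\lceil m_*\rceil$ has $k^{-s}\ge2^{-s}\min\{1,m_*^{-s}\}$. For $\|\cdot\|_\CC$ take $k=\lceil m_*\rceil$. Then $\log n\ge\lambda$, and \eqref{eq:fano} is at least $c\rho_\CC$.

For $\|\cdot\|_*$ with $d\ge256$, take $k=\min\{\lceil m_*\rceil,\lfloor d/256\rfloor\}$. If $k=\lfloor d/256\rfloor$, then $k\log n\ge d/512$. Otherwise $m_*\le k\le2d_N$, so $e+d/d_N\le e+4n\le n^2$ and $k\log n\ge m_*\lambda/2$. In both cases \eqref{eq:fano} is at least $c\rho_\R$.

For $\|\cdot\|_*$ with $d<256$, take $k=1$ and $a=c/\sqrt N$, and compare a single slot with $\omega'=\emptyset$. The separation is still $ca$. By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. The risk is thus at least $c/\sqrt N\ge c\rho_\R/16$. \qed

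Without the smoothness constraint we may take $k=\lfloor d/256\rfloor$ and $a=c\min\{1,\sqrt{d/N}\}$. Together with the case $d<256$ and (F3), this proves Remark \ref{rem:rough}.

\section{Proof of Proposition \ref{prop:emp}}
Let $n=\min(d,N)$ and $t=1/(2\Lambda n)$. For $J\subset[n]=\{1,\dots,n\}$, let $A_J=\{x:x_j<1-t\text{ for }j\in J\}$. Up to a null set, this is an anchored box. A union bound gives $P(A_J)\ge1/2$. The sets $B_j=A_{[n]\setminus\{j\}}\setminus A_{[n]}$ are disjoint, and $P(B_j)\ge t/(2\Lambda)$.

Take an independent sample $X_i'$ and independent random signs $\epsilon_i$. By symmetrization,
\[2\,\E\|P_N-P\|_*\ge\E\max_J\frac1N\sum_i\epsilon_i\big(\mathbf 1_{A_J}(X_i')-\mathbf 1_{A_J}(X_i)\big).\]
Let $I_j=\{i:X_i\in B_j,\ X_i'\in A_{[n]}\}$. For $i\in I_j$ the bracket equals $\mathbf 1\{j\in J\}$. Choose $J=\{j:\sum_{i\in I_j}\epsilon_i>0\}$. Given the samples, the signs outside $\bigcup_jI_j$ are independent of $J$, so they contribute zero in expectation. By Khintchine's inequality, the right side is at least $cN^{-1}\sum_j\E\sqrt{|I_j|}$.

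The count $|I_j|$ is binomial with mean $\mu\ge N/(8\Lambda^2n)\ge1/(8\Lambda^2)$. H\"older's inequality gives
\[\E\sqrt{|I_j|}\ge\mu^{3/2}(\E|I_j|^2)^{-1/2}\ge\mu/\sqrt{1+\mu}\ge c\sqrt{N/n}.\]
Summing over $j$ gives $c\sqrt{n/N}$. \qed

\section{Proofs of Theorem \ref{thm:size} and Corollary \ref{cor:proper}}
\paragraph{Upper bound.} Take $r=1$. Since $\|g\|_\alpha\le\|g\|_s$, Proposition \ref{prop:bias} gives $m\le C\varepsilon^{-1/\alpha}$ such that $\bar P=M^{\otimes d}P$ satisfies $\|\bar P-P\|_\CC\le\varepsilon/3$. By \eqref{eq:mix}, the norms over $\CC$ and $\GG_m$ agree for signed densities that are constant on grid cubes.

For a set $J$ of coordinates, let $Q_J$ have the $J$-marginal of $\bar P$, with the other coordinates independent and uniform. It satisfies $Q_J(A)\le\Lambda e^{-T(A)/\Lambda}$ on $\GG_m$, by \eqref{eq:decay}. Put $H_J=\KL(Q_J\|U)$. Jensen's inequality gives $0\le H_J\le H$. The chain rule gives $\KL(Q_{J'}\|Q_J)=H_{J'}-H_J$ for $J\subset J'$.

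Start from $J=\emptyset$. Suppose that $|\bar P(A)-Q_J(A)|>\varepsilon/3$ for some $A\in\GG_m$. One of the two probabilities exceeds $\varepsilon/3$, so $T(A)\le\Lambda\log(3\Lambda/\varepsilon)$. Thus $A$ constrains at most $Cm\log(1/\varepsilon)$ coordinates. Add them to $J$ to get $J'$. Then $Q_{J'}(A)=\bar P(A)$, and Pinsker's inequality gives $H_{J'}-H_J\ge2\varepsilon^2/9$. The process therefore stops with
\[\|\bar P-Q_J\|_\CC\le\varepsilon/3,\qquad|J|\le CHm\varepsilon^{-2}\log(1/\varepsilon).\]

If $J=\emptyset$, one cell suffices. Otherwise apply \eqref{eq:Z} to the $J$-marginal of $P$, which satisfies \eqref{eq:decay}, with $n=\lceil Cm\varepsilon^{-2}\log(e|J|)\rceil$ draws. For some outcome the grid histogram of the draws, extended uniformly in the other coordinates, is within $\varepsilon/3$ of $Q_J$. As in Corollary \ref{cor:hist}, it needs at most $1+2n|J|$ cells. This gives \eqref{eq:size}.

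\paragraph{Lower bound.} The function $q(t)=(3+2t)/4$ has $\|q\|_s=5/4\le2\min q$. So $p\in\mathcal F^s_d(2)$ with $w=p$, and $H=d\int q\log q$.

Let $v^*\in\mathbb R^3$ list the values of the distribution function of $q$ at $1/4$, $1/2$ and $3/4$. Then $v_1^*=13/64$, $v_3^*=45/64$ and $v_1^*-2v_2^*+v_3^*=1/32$. The corresponding vector $v$ of a uniform law on an interval has $v_1=0$, or $v_3=1$, or $v_1-2v_2+v_3=0$. In each case $|v-v^*|\ge\delta:=1/80$.

List the cells of $Q$ in depth-first order. Lay them out on $[0,1]$ as consecutive intervals whose lengths are their masses. Let $u_j:[0,1]\to[-1,1]^3$ be the step function whose value at a cell is $v-v^*$, with $v$ computed from the $j$-th side of that cell.

Within a cell the coordinates are independent. Write $F$ for the distribution function of $q$. For $j\ne j'$, the integral $\int\langle u_j,u_{j'}\rangle$ is then the sum over $t\in\{1/4,1/2,3/4\}$ of
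\[Q(x_j<t,\,x_{j'}<t)-F(t)Q(x_j<t)-F(t)Q(x_{j'}<t)+F(t)^2 .\]
This expression vanishes with $P$ in place of $Q$, so the sum is at most $9\cdot10^{-6}$. Therefore $\|u_j-u_{j'}\|_{L^2}^2\ge2\delta^2-18\cdot10^{-6}\ge\delta^2$.

A cut in coordinate $j$ can create jumps of $u_j$ only at the two ends of its subtree and at the junction of its children. At least $d/2$ coordinates are cut at most $2L/d$ times. Their functions $u_j$ have at most $k=\lceil6L/d\rceil$ jumps.

Divide $[0,1]$ into $\lceil192k/\delta^2\rceil$ equal pieces. On each piece, replace such a $u_j$ by the point of a fixed $\delta/4$-net of $[-1,1]^3$ that is nearest to its value at the midpoint. The squared $L^2$ error is at most $\delta^2/16+12\delta^2/192<\delta^2/4$. So different coordinates give different rounded functions. There are at most $e^{Ck}$ rounded functions, so $d/2\le e^{Ck}$. This gives $L\ge cd\log d$ for large $d$, and for bounded $d$ the claim is trivial. \qed

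\paragraph{The corollary.} Run Algorithm \ref{algo} with $r>s$ and $\theta=\theta_0$. Let $\tilde P$ minimize $\|\tilde P-\hat P\|_\A$ over $L$-cell histograms, up to an additive $1/N$. The search may be confined to a countable family that is dense in total variation. Comparison with the histogram of Theorem \ref{thm:size}(i) gives
\[\|\tilde P-P\|_\A\le2\|\hat P-P\|_\A+\rho_\A/2+1/N .\]
Theorem \ref{thm:main}(i) finishes the proof. \qed

\section{Proof of Theorem \ref{thm:copula}}
Let $X_{ij}=F_j(Y_{ij})$, where $F_j$ is the $j$-th marginal distribution function. Let $G_j$ be the empirical distribution function of $X_{1j},\dots,X_{Nj}$. Almost surely the normalized ranks are $G_j(X_{ij})$. Let $\tilde P_N$ be their empirical measure.

Put $\sigma=\sqrt{m\log(ed)/N}$. The error never exceeds $\Gamma+1$, so we may assume that $\sigma$ is below any fixed small constant. Then $\sigma$ and $m^{-s}$ are of order $\rho_\CC$, and $m\le d_N\le d$. Inequality \eqref{eq:contract} holds for any point set. By Proposition \ref{prop:bias}, it therefore suffices to prove $\E\|\tilde P_N-P\|_{\GG_m'}\le C\sigma$.

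For a bin edge $t\in(0,1)$, let $\delta_t=B\sigma\min(t,1-t)$, where $B$ is a large constant and $B\sigma\le1/2$. Since $\min(t,1-t)\ge1/(rm)$, Bernstein's inequality shows that
\[G_j(t-\delta_t)<t<G_j(t+\delta_t)\]
fails with probability at most $2(ed)^{-B^2/(4r)}$. There are at most $rd^2$ pairs $(j,t)$, and $N\le d^{2s+1}$. So for large $B$, all these inequalities hold outside an event of probability at most $N^{-1/2}\le\sigma$. When they hold, $X_{ij}$ and $G_j(X_{ij})$ lie on the same side of $t$ unless $|X_{ij}-t|<\delta_t$.

For $A\in\GG_m'$, let $O_j$ be the union of the intervals $(t-\delta_t,t+\delta_t)$ over the boundary points $t\in(0,1)$ of $A_j$. Put $A^+=\prod_j(A_j\cup O_j)$ and $A^-=\prod_j(A_j\setminus O_j)$. On the good event,
\[P_N(A^-)\le\tilde P_N(A)\le P_N(A^+).\]
A near-interval $A_j$ has at most $2r+2$ boundary points in $(0,1)$. Each satisfies $\min(t,1-t)\le t_j+1/m\le(r+1)t_j$. Hence $|O_j|\le C\sigma t_j\le t_j/2$. By \eqref{eq:peel}, summing as in the proof of Lemma \ref{lem:tensor},
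\[P(A^+\setminus A^-)\le C\sigma\sum_jt_j\prod_{i\ne j}\Big(1-\frac{t_i}{2\Lambda}\Big)\le C\sigma .\]
The families $\{A^+\}$ and $\{A^-\}$ are closed under replacing a factor by $[0,1]$, and $T(A^\pm)\ge T(A)/2$. So Lemma \ref{lem:stoch} applies to each of them with $V=Cm\log(ed)$. This proves the upper bound.

For the lower bound, use the construction of Section \ref{sec:lower} on the first $d-1$ coordinates. Multiply the sine by $\cos(\pi x_d)$, and take $A_d=[0,1/2)$. All marginals are now uniform. The separation is divided by $\pi$, and the smoothness and information bounds persist. The minimax risk is therefore at least $c\rho_\R$. When $d\ge N^\gamma$, the ratio $d/d_N$ is at least a fixed positive power of $d$. Then $\rho_\R\ge c\rho_\CC$, with $c$ depending also on $\gamma$. \qed

\end{document}
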